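# Worst-Case Extent of the Hard Phase in the Dense Dawid-Skene Model: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dense limit of the Dawid-Skene model, Schmidt and Zdeborová found a hard phase in which message passing is not Bayes-optimal. In their symmetric example it ends almost exactly at the spectral threshold $\Delta_c$ of the noise $\Delta$. We ask how far past that threshold it can extend. The labels are binary and unbiased, the prior on the workers is known and has finite variance, and the hard phase is defined by state evolution and the Bethe free energy. As the task-to-worker ratio $\alpha$ tends to zero, we prove that the supremum of $(\Delta_c/\Delta)^2$ over the hard phases of all priors is
$$2\log\log(1/\alpha)-\log\log\log(1/\alpha)+O(1).$$
It is at most $25$ for $\alpha\ge10^{-1000}$. Without adversaries the leading constant becomes $2/e$. We also find, for every $\alpha$, the supremum of the excess error of message passing. The leading-order upper bound extends to belief propagation on sparse random regular graphs, for crowds that are better than chance on average and have reliabilities bounded away from $0$ and $1$.

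## I. Introduction

In crowdsourcing, labels must be inferred from the answers of workers whose quality is unknown. In the one-coin model of Dawid and Skene (DS) [1] there are $M$ tasks with labels $v_j\in\{\pm1\}$ and $N$ workers. Worker $i$ answers each assigned task correctly with probability $p_i$, independently, and the $p_i$ are drawn independently from a prior. Throughout, the prior is known and the labels are independent and uniform.

Karger, Oh and Shah [2] studied random regular assignments, with $\ell$ workers per task and $r$ tasks per worker, and located the threshold of a spectral algorithm. Belief propagation (BP) was proposed in [3]. Ok, Oh, Shin and Yi [4] proved that it is Bayes-optimal once $\ell$ exceeds a constant depending on $r$ and on the prior.

Schmidt and Zdeborová [5] treated the dense limit through rank-one matrix estimation [6,7]. For crowds made mostly of spammers they found a hard phase, where approximate message passing (AMP) is sub-optimal. They noticed that its edge $\Delta_{\rm alg}$ lies below the spectral threshold $\Delta_c$, although the two cannot be told apart in their symmetric example. Phase diagrams of this kind are classified in [8].

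The present paper asks whether the two thresholds are close *for every crowd*. In the symmetric two-community block model, a universal multiple of the spectral threshold guarantees optimal message passing [9,10], and the multiple was eventually reduced to one [11]. The DS model has an entire distribution as a parameter, and a rare class of good workers can trigger a first order transition. We show that no universal multiple exists, and that the worst case grows as an iterated logarithm of $N/M$. We know of no earlier determination of this worst case.

The main tool is a bound on the second moment of the posterior variance in Gaussian noise. This moment is minus the derivative of the minimum mean-squared error [12], and it is at most $3$ at unit noise [13]. We bound it instead through the gain of the optimal estimator over the best linear one, at the cost of a logarithm.

Section II sets up the dense limit. Section III determines the extent and the depth of the hard phase. Section IV gives a condition for the optimality of BP at finite degrees. Unlike that of [4], it is uniform over crowds with positive mean and reliabilities in a fixed compact subinterval of $(0,1)$.

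## II. The Dense Limit for an Arbitrary Crowd

### A. Definition of the model

Following [5], let $M,N\to\infty$ with $M/N=\alpha$. The answer $Y_{ij}$ is missing with probability $\rho$, and
$$P(Y_{ij}=\pm1\mid\theta_i,v_j)=\frac{1-\rho}{2}\Big(1\pm\sqrt{\nu/N}\,\theta_iv_j\Big).\tag{1}$$
The effective noise is $\Delta=1/[(1-\rho)\nu]$. A *crowd* is a law of $\theta$ with $0<q:=\mathbb E\theta^2<\infty$. Workers with $\theta<0$ are adversaries. Equation (1) needs bounded $\theta$, but the limiting equations do not, and all our examples take three values. We set
$$\Delta_c=\sqrt\alpha\,q,\qquad \gamma=(\Delta_c/\Delta)^2,\qquad L=\log(1/\alpha).\tag{2}$$

Below, $Z$ is an independent standard Gaussian with density $\varphi$ and distribution function $\Phi$. The letters $c,C$ denote positive constants, which are absolute in Sections II and III.

### B. State evolution

Let $T(y)=\mathbb E\big[\mathbb E[\theta\mid\sqrt y\,\theta+Z]^2\big]$, and let $G$ be the same function for a uniform sign. The state evolution of [5] iterates the map
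$$\Psi(x)=\frac1\Delta\,T\Big(\frac{\alpha\,G(x)}{\Delta}\Big).\tag{3}$$
The worker and task overlaps are $\Delta x$ and $G(x)$, and the error rate is $\Phi(-\sqrt x)$. For symmetric crowds, errors are understood up to a global flip of the labels.

The function $T$ is continuous on $[0,\infty)$. It is smooth on $(0,\infty)$, and $T'$ is the expected square of the posterior variance [12, Props. 7 and 9]. In particular,
$$G'(x)=\mathbb E\,\mathrm{sech}^4(x+\sqrt xZ)=e^{-x/2}\,\mathbb E\,\mathrm{sech}^3(\sqrt xZ).\tag{4}$$
Thus $G'$ is decreasing, $G'\le\min\{1-G,\,e^{-x/2}\}$, and $G'(x)\asymp e^{-x/2}/\sqrt x$ for $x\ge1$.

For a square-integrable $X$ put $R=X+Z$, $g(R)=\mathbb E[X\mid R]$ and $V=\mathrm{Var}(X\mid R)=g'(R)$. Define
$$Q=\mathbb EX^2,\qquad \tau=\mathbb Eg(R)^2,\qquad \omega=\mathbb EV^2,\qquad \varepsilon=\tau-\frac{Q^2}{1+Q}.\tag{5}$$
Since $\mathbb E[Rg(R)]=Q$, we have $\varepsilon=\min_b\mathbb E(g(R)-bR)^2\ge0$, with the minimum at $b=Q/(1+Q)$. Taking $X=\pm\sqrt x$ shows that $G(x)\ge x/(1+x)$.

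Given $x>0$, take $m=G(x)$ and $X=\sqrt{\alpha m/\Delta}\,\theta$. Then
$$Q=m\sqrt{\alpha\gamma},\qquad \tau=\alpha m\,\Psi(x),\qquad \Psi'(x)=\frac{G'(x)\,\omega}{\alpha m^2}.\tag{6}$$
Set
$$\Lambda(m)=\frac{\gamma m}{1+m\sqrt{\alpha\gamma}},\qquad x_0=\frac{(\gamma-1)_+}{1+\sqrt{\alpha\gamma}}.\tag{7}$$
The inequality $\varepsilon\ge0$ reads $\Psi(x)\ge\Lambda(m)$. The increasing function $\Lambda(x/(1+x))$ exceeds $x$ on $(0,x_0)$ and equals $x_0$ at $x_0$. Hence $\Psi(x)>x$ on $(0,x_0)$. Note that $x_0$ is nondecreasing in $\gamma$.

### C. Sub-optimality and unstable fixed points

From the uninformative initialization, infinitesimally perturbed if necessary, state evolution reaches the fixed point
$$x_{\rm AMP}=\inf\{x>0:\Psi(x)\le x\}\ \ge\ x_0 .$$
The Bethe free energy of [5], evaluated at the overlaps $(\Delta x,G(x))$, equals
$$F(x)=\frac\alpha2\int_0^xG'(u)\,\big(u-\Psi(u)\big)\,du,\tag{8}$$
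as one checks by differentiating. Its global minimizers are fixed points in $[0,q/\Delta]$.

As in [5], which relies on the replica formula of [7], the Bayes-optimal error is $\Phi(-\sqrt{x_{\rm B}})$ for a global minimizer $x_{\rm B}$. We call a triple (crowd, $\alpha$, $\Delta$) **hard** if $x_{\rm AMP}$ is not a global minimizer. All our dense results are statements about these quantities. The threshold $\Delta_{\rm alg}$ is the infimum of the hard values of $\Delta$.

The following lemma is a form of the usual Maxwell construction.

**Lemma 1.** *(i) If a triple is hard and $x_{\rm AMP}>0$, then some fixed point $x\ge x_{\rm AMP}$ has $\Psi'(x)\ge1$.*

*(ii) Suppose that $\mathbb E\theta\ne0$ and that, at noise $\Delta_1$, some fixed point $x_1$ has $\Psi'(x_1)>1$. Then an interval of noises below $\Delta_1$ is hard.*

*Proof.* (i) The function $F$ decreases on $[0,x_{\rm AMP}]$, so there is a larger fixed point. If $\Psi'(x_{\rm AMP})<1$, the next fixed point has slope at least one.

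(ii) The quantity $\min_{[0,x_1]}(\Psi(x)-x)$ is continuous and strictly decreasing in $\Delta$. It is negative at $\Delta_1$. It is positive for small $\Delta$, because $\Psi\ge(\mathbb E\theta)^2/\Delta$. Let $\Delta_2<\Delta_1$ be its zero.

At $\Delta_2$ we have $\Psi(x)\ge x$ on $[0,x_1]$, strictly at $x_1$. Hence $F(x_2)<\min_{[0,x_1]}F$ for some $x_2>x_1$. This inequality persists for $\Delta$ slightly above $\Delta_2$, where $x_{\rm AMP}\le x_1$. ∎

## III. Worst-Case Phase Diagram of the Dense Model

### A. Extent and depth of the hard phase

Let $\gamma_*(\alpha)$ be the supremum of $\gamma$ over hard triples with the given $\alpha$. Equivalently, it is the supremum of $(\Delta_c/\Delta_{\rm alg})^2$ over crowds. Let $\gamma_+(\alpha)$ be the same supremum over crowds with $\theta\ge0$.

**Theorem 1.** *(a) The value $\gamma_*(\alpha)$ is finite for every $\alpha>0$, and at most $25$ for $\alpha\ge10^{-1000}$.*

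*Moreover, as $\alpha\to0$, with $L=\log(1/\alpha)$:*

*(b) $\gamma_*(\alpha)=2\log L-\log\log L+O(1)$.*

*(c) $\gamma_+(\alpha)=(2/e+o(1))\log L$.*

*(d) The infimum of the AMP error rate over hard triples is $L^{-1+o(1)}$.*

For any realistic $\alpha$, then, AMP is optimal for every crowd when $\Delta<\Delta_c/5$. Yet no fixed number can replace $5$ for all $\alpha$.

**Theorem 2.** *For every $\alpha>0$, the supremum over crowds and noises of the AMP error rate minus the Bayes-optimal error rate is $\Phi(\alpha^{-1/4})-1/2$.*

The slope $\Psi'$ explains Theorem 1. It is the product of a task factor, of order roughly $e^{-x/2}$, and a worker factor. We show that the worker factor can be of order $L$ and essentially no larger. The two balance at $x\approx2\log L$.

### B. A bound on the posterior variance

**Lemma 2.** *For every square-integrable $X$ we have $\omega\le3$, and for every $0<\eta\le1$,*
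$$\omega\le2\tau+\eta+\big(31+4\log(1/\eta)\big)\,\varepsilon .\tag{9}$$

*Proof.* The first bound, known from [13], follows from $V=\mathrm{Var}(Z\mid R)\le\mathbb E[Z^2\mid R]$.

For the second, let $b=Q/(1+Q)$, $\zeta(R)=g(R)-bR$ and $\xi=X-g(R)=\mathbb E[Z\mid R]-Z$. If $f$ is the density of $R$, then
$$(Vf)(z)=\mathbb E\big[(X-g(z))^2\varphi(z-X)\big].$$
When we differentiate, the term containing $g'$ vanishes, so $(Vf)'(z)=-f(z)\,\mathbb E[Z\xi^2\mid R=z]$. Both $\zeta Vf$ and its derivative are integrable. Since $V=b+\zeta'$, integration by parts gives
$$\omega=b\,\mathbb EV+\mathbb E[\zeta Z\xi^2].$$

Now $\mathbb EV\le\mathbb E(X-bR)^2=b$ and $b^2\le bQ\le\tau$. Split the last expectation at $|Z|=A$, and put $E_A=\mathbb E[Z^2\xi^4\mathbf 1_{|Z|>A}]$. Using $\mathbb E[\xi^2\mid R]=V$ and $\mathbb E\zeta^2=\varepsilon$, we obtain
$$\omega\le\tau+A\sqrt{\varepsilon\omega}+\sqrt{\varepsilon E_A},\qquad\text{hence}\qquad\omega\le2\tau+(A^2+1)\varepsilon+E_A .$$
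Hölder's inequality and $\|\xi\|_{12}\le2\|Z\|_{12}$ give
$$E_A\le16\,(\mathbb EZ^{12})^{1/2}\,P(|Z|>A)^{1/2}\le1632\,e^{-A^2/4}.$$
Choose $A^2=4\log(1632/\eta)$. ∎

At a positive fixed point $x$ we have $x\ge x_0$. By (6), also $\tau\le\alpha x$ and $\varepsilon=\alpha m(x-\Lambda(m))\le\alpha(x-x_0)$. Lemma 2 with $\eta=\alpha$ therefore gives
$$\Psi'(x)\le\frac{3G'(x)}{\alpha m^2},\qquad \Psi'(x)\le\frac{G'(x)}{m^2}\Big[1+2x+(31+4L)(x-x_0)\Big],\tag{10}$$
the second for $\alpha\le1$. If $x\ge1$ and $\Psi'(x)\ge1$, it follows that $e^{x/2}\le4(34+4L)x$. Thus, uniformly over crowds and noises, every fixed point of slope at least one satisfies
$$x\le(2+o(1))\log L\qquad(\alpha\to0).\tag{11}$$

### C. Upper bounds as a function of $\alpha$

For $\gamma>1$, Lemma 1(i) excludes hardness if $\Psi'<1$ at every positive fixed point.

*Proof of Theorem 1(a).* At fixed $\alpha$ we have $x_0\to\infty$ as $\gamma\to\infty$, so the first bound in (10) proves finiteness.

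Now let $\gamma\ge25$ and $t=\sqrt\alpha$. Then $x\ge x_0\ge24/(1+5t)$ and $m\ge24/(25+5t)$. There are three ranges.

* If $t\ge1$, use $G'\le1-m$ to get
$$\Psi'\le\frac{3(1+5t)(25+5t)}{576\,t^2}\le\frac{540}{576}.$$
* If $0.01\le t\le1$, then $m\ge0.8$ and $\Psi'\le4.7e^{-h(t)}$, where $h(t)=2\log t+12/(1+5t)$. The minimum of $h$ is at $t=0.01$ or at $t=(2+\sqrt3)/5$. Both values exceed $1.9$, so $\Psi'<0.71$.
* If $10^{-1000}\le\alpha\le10^{-4}$, then $x_0\ge22$ and $L\le2303$. With $z=x-22$, the second bound in (10) gives
$$\Psi'\le1.1\,e^{-11}e^{-z/2}(45+9245z)<0.13.\qquad∎$$

*Upper bound in (b).* Let $\gamma\ge\gamma_1:=2\log L-\log\log L+K$, with $K$ fixed. For small $\alpha$ we have $x_0\ge x_1:=\gamma_1-2$. With $z=x-x_1\ge0$, equations (4) and (10) give
$$\Psi'(x)\le C\,\frac{e^{-x_1/2}}{\sqrt{x_1}}\,e^{-z/2}(x_1+Lz)\le C'\,\frac{Le^{-x_1/2}}{\sqrt{x_1}}\le C''e^{-K/2}.$$
This is less than one for a large absolute $K$. ∎

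*Upper bound in (c).* Consider hard triples with $\theta\ge0$ and $\alpha\to0$. Here $x_{\rm AMP}>0$, so Lemma 1(i) provides a positive fixed point satisfying (11). By the bound just proved, $Q\le\sqrt{\alpha\gamma}\to0$.

We use a truncated exponential test function, as in the hidden clique problem [14]. Let $h(z)=e^z$ for $z\le n$, continued by its tangent line beyond $n$. Then $h$ is convex and $0<h'\le h\le e^z$, so
$$h(X+Z)\ge h(1+Z)+(X-1)h'(1+Z)\ge Xh'(1+Z).$$
Since $X\ge0$ and $h$ is $e^n$-Lipschitz,
$$Q\,\mathbb Eh'(1+Z)\le\mathbb E[Xh(R)]\le\sqrt\tau\,\|h(R)\|_2\le\sqrt\tau\,\big(e+e^n\sqrt Q\big).$$
Let $Q\to0$ and then $n\to\infty$. As $\mathbb Eh'(1+Z)\to e^{3/2}$, we find $\tau\ge(e-o(1))Q^2$. By (6) and (11),
$$(e-o(1))\,\gamma\le x/m\le1+x\le(2+o(1))\log L.\qquad∎$$

### D. Crowds with rare experts

We now construct matching examples for small $\alpha$. Let $a$ be the large solution of $a\,\varphi(3a/2)=\alpha$, and let $p=e^{-a^2}$. Then $a^2\sim8L/9$ and $p=\alpha^{8/9+o(1)}$.

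Fix a target $\gamma_1\asymp\log L$ and put $Q_0=\sqrt{\alpha\gamma_1}$. Let $X=a$ (an expert) with probability $p$, and $X=B$ otherwise. We use two choices for the bulk $B$:

* *Symmetric bulk:* $B=\pm\sqrt{Q_0}$ with equal probabilities.
* *Nonnegative bulk:* $B=1$ with probability $Q_0$, and $B=0$ otherwise.

The density of $R$ is $(D+W)\varphi$, where
$$D(z)=(1-p)\,\mathbb Ee^{Bz-B^2/2},\qquad W(z)=e^{a(z-z_0)},\qquad z_0=3a/2 .$$
The posterior probability of being an expert is $w=W/(D+W)$. For small $\alpha$ we have $D\ge1/2$ everywhere, and $D\le2$ on $I=[z_0,z_0+1/a]$. Since $\varphi(z_0+s)\le\varphi(z_0)e^{-3as/2}$,
$$\mathbb Ew(R)^2\le2\int\min(W^2,W)\,\varphi\le2\varphi(z_0)\int e^{-a|s|/2}ds=\frac{8\alpha}{a^2}.\tag{12}$$

On $I$ we have $1/3\le w\le6/7$, so $V\ge w(1-w)(a-1)^2\ge ca^2$. The density of $R$ there is at least $c\,\varphi(z_0)$. Therefore $\omega\ge ca^3\varphi(z_0)\ge c'\alpha L$.

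Define $x$ by $\alpha xG(x)=\tau$. Take $\Delta=1$ and the crowd $\theta=X/\sqrt{\alpha G(x)}$, which has positive mean. By (6), $x$ is a fixed point and $\gamma\ge Q^2/\alpha\ge\gamma_1$. Also $xG(x)\ge x-1$, so $x\le1+\tau/\alpha$. Hence
$$\Psi'(x)\ge c\,L\,G'(1+\tau/\alpha).\tag{13}$$
If this exceeds one, Lemma 1(ii) produces a hard triple with $\gamma>\gamma_1$. It remains to bound $\tau$.

*Lower bound in (b).* For the symmetric bulk, $g=g_0+w(a-g_0)$ with $g_0(z)=\sqrt{Q_0}\tanh(\sqrt{Q_0}\,z)$. We have $|g_0(z)-Q_0z|\le Q_0^2|z|^3/3$ and $\mathbb ER^6=O(1)$. By (12),
$$\sqrt\varepsilon\le\|g(R)-Q_0R\|_2\le O(Q_0^2)+(1+1/a)\sqrt{8\alpha}\le3\sqrt\alpha .$$
Moreover $Q^2\le(Q_0+pa^2)^2=\alpha\gamma_1+o(\alpha)$. Thus $\tau\le Q^2+\varepsilon\le\alpha(\gamma_1+10)$, and (13) gives $\Psi'(x)\ge cLe^{-\gamma_1/2}/\sqrt{\gamma_1}$. This exceeds one for $\gamma_1=2\log L-\log\log L-K$ with a large absolute $K$. ∎

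*Lower bound in (c).* For the nonnegative bulk, $g=D'/(D+W)+aw$. The first term has second moment at most $\int\varphi\,D'^2/D\le eQ_0^2/(1-Q_0)$. Hence
$$\sqrt{\tau/\alpha}\le\sqrt{e\gamma_1/(1-Q_0)}+\sqrt8 .$$
Take $e\gamma_1=(2-\delta)\log L$ with $\delta\in(0,2)$ fixed. Then (13) gives $\Psi'(x)\ge L^{\delta/2-o(1)}>1$. ∎

*Proof of (d).* By Lemma 1(i) and (11), every hard triple has $x_{\rm AMP}\le(2+o(1))\log L$. The hard triples constructed for (b) have $x_{\rm AMP}\ge x_0\ge(2-o(1))\log L$. Finally, $\log\Phi(-\sqrt x)\sim-x/2$ as $x\to\infty$. ∎

### E. The largest loss in accuracy

*Proof of Theorem 2.* Put $s=q/\Delta=\sqrt{\gamma/\alpha}$, so that $x_0\le x_{\rm AMP}\le x_{\rm B}\le s$. The ratio $(1+s)/(1+x_0)$ equals $1+s$ if $\gamma\le1$, and $1+(\alpha\gamma)^{-1/2}$ if $\gamma>1$. In both cases it is at most $1+\alpha^{-1/2}$.

The function $\Phi(\sqrt x)$ is increasing and concave in $\log(1+x)$, because $(1+x)e^{-x/2}/\sqrt x$ is decreasing. Therefore
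$$\Phi(\sqrt s)-\Phi(\sqrt{x_0})\le\Phi(\alpha^{-1/4})-\Phi(0).$$

For the converse, take the crowd of [5] in which $\theta=\pm1$ with probability $\mu/2$ each and $\theta=0$ otherwise. Fix $\gamma<1$, so that $\Delta=\mu/s$. Since $\Psi(0)=0$ and $\Psi'(0^+)=\gamma$, we have $x_{\rm AMP}=0$.

Estimating $\theta$ by rounding shows that $\mu-T(y)\le4e^{-y/8}$. Hence $\Psi(x)\to s$ for each $x>0$ as $\mu\to0$. By dominated convergence, $F$ converges uniformly on $[0,s]$ to a strictly decreasing function, so $x_{\rm B}\to s$. Now let $\gamma\uparrow1$. ∎

## IV. Extension of the Results to the Sparse Regime

### A. Belief propagation on regular graphs

Let the assignment be a random $(\ell,r)$-regular bipartite graph, with $\ell,r\ge2$ fixed. Write $p_i=(1+\vartheta_i)/2$ and
$$d=\ell-1,\qquad k=r-1,\qquad\alpha=k/d,\qquad q=\mathbb E\vartheta^2,\qquad\gamma=dkq^2 .$$
The spectral threshold of [2] is $\gamma=1$. We keep the definitions (7), and set $H=\min\{r,\log(e+1/\alpha)\}$.

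**Theorem 3.** *For every $\delta>0$ and $\sigma<1$ there is a constant $C(\delta,\sigma)$ with the following property. Suppose that $|\vartheta|\le\sigma$, $\mathbb E\vartheta>0$ and*
$$\gamma\ge(2+\delta)\log H+C(\delta,\sigma).\tag{14}$$
*Then BP is Bayes-optimal: the difference between its expected error rate after $n$ iterations and the optimal one vanishes as $M\to\infty$ and then $n\to\infty$.*

Constants in this section may depend on $\sigma$ and $\delta$.

Consider the tree in which every task has $d$ child workers and every worker has $k$ child tasks. The posterior mean of the root label, given the answers in $n$ generations, is a martingale in $n$. If the labels at generation $n$ are also revealed, it is a reverse martingale. Call the limits $u_0,u_1$ and their symmetric laws $\pi_0,\pi_1$. Then $u_0$ is a conditional expectation of $u_1$.

BP computes the first posterior on tree-like neighborhoods, and no estimator beats the second [4, Lemmas 1 and 2]. It therefore suffices to prove $\pi_0=\pi_1$. The one additional worker at the root of an actual neighborhood is treated in the same way as the others.

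Suppose that task messages have a symmetric law $\pi$, with $m=m(\pi)=\int u^2d\pi$. Multiply a worker's $k$ incoming messages by the corresponding answers. Given $\vartheta$, the products $U_1,\dots,U_k$ are independent with law $(1+\vartheta u)\pi(du)$.

The worker's outgoing message is its remaining answer times $\hat\vartheta=\mathbb E[\vartheta\mid U_1,\dots,U_k]$. A task combines $d$ such messages $w_i$ into $\tanh\sum_i\operatorname{artanh}w_i$, whose law we call $\mathcal F\pi$. The map $\mathcal F$ is weakly continuous because $\sigma<1$, so it fixes $\pi_0$ and $\pi_1$.

Put $x=x(\pi)=d\,\mathbb E\hat\vartheta^2$, which is positive since $\mathbb E\vartheta>0$. In the manner of [15], compare with the best multiples of $\sum_jU_j$ and of $\sum_iw_i$. This gives
$$x\ge\frac{d\,(kmq)^2}{km+k^2m^2q}=\Lambda(m),\qquad m(\mathcal F\pi)\ge\frac{x}{1+x}.\tag{15}$$
Both fixed points therefore have $m\ge x_0/(1+x_0)$. So does every mixture $\pi_s=(1-s)\pi_0+s\pi_1$, and then $x(\pi_s)\ge x_0$.

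### B. The posterior variance of a worker

Let $\hat\vartheta_-$ and $V_-$ be the posterior mean and variance of $\vartheta$ given $U_1,\dots,U_{k-1}$. If $U_k=u$, then $\hat\vartheta$ equals
$$\hat\vartheta(u)=\hat\vartheta_-+\frac{V_-u}{1+\hat\vartheta_-u}.$$
The analogues of (5) are $\omega=k^2\,\mathbb EV_-^2$ and $\tau=k\,\mathbb E\hat\vartheta^2=\alpha x$.

**Lemma 3.** *We have $\omega\le28/m^2$. If $m\ge1/2$, then also $\omega\le C\alpha(1+Hx)$.*

*Proof.* Put $n=k-1$. If $nm\le1$, then $\omega\le k^2\le4/m^2$. Otherwise compare with the estimator $\sum_{j\le n}U_j/(nm)$. Given $\vartheta$, each $U_j-m\vartheta$ is centered, has variance at most $m$, and is bounded by $2$. Hence
$$\mathbb EV_-^2\le\frac{3(nm)^2+4nm}{(nm)^4}\le\frac{28}{(km)^2}.$$

For the second bound, the score $S=\sum_jU_j/(1+\vartheta U_j)$ takes the role of $Z$ in Lemma 2. Let $h(z)=\sinh(\kappa z)/\kappa$ with $\kappa=4/(1-\sigma)$, and let $\chi(z)=h(z)\,[V_-+(z-\hat\vartheta_-)^2]$. The denominators in $S$ cancel the densities of the $U_j$, so
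$$\mathcal I:=\mathbb E\big[h(\hat\vartheta)(\vartheta-\hat\vartheta)^2S\big]=k\,\mathbb E\int u\,\chi(\hat\vartheta(u))\,\pi(du).$$

The values $\hat\vartheta(u)$ lie within $V_-/(1-\sigma)$ of $\hat\vartheta_-$. On that interval, $|h|\le h'/\kappa$ and $h'\ge1$ give $\chi'\ge V_-/2$. Also $\hat\vartheta(u)-\hat\vartheta(-u)\ge2V_-u$ for $u\ge0$. By the symmetry of $\pi$,
$$k\mathcal I\ge m\omega/2\ge\omega/4 .$$

To bound $\mathcal I$ from above, note that $|h(\hat\vartheta)|\le C|\hat\vartheta|$. The last observation multiplies the posterior density by at most $2/(1-\sigma)$, so $\mathrm{Var}(\vartheta\mid U_1,\dots,U_k)\le CV_-$. Given $\vartheta$, the terms of $S$ are independent, centered and bounded. Hoeffding's inequality yields
$$P(|S|>A\sqrt k)\le2e^{-cA^2},\qquad\|S\|_6\le C\sqrt k,$$
$$\|\vartheta-\hat\vartheta\|_{12}\le2\Big\|\vartheta-\frac{\sum_jU_j}{km}\Big\|_{12}\le\frac{C}{\sqrt k}.$$

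Split $\mathcal I$ at $|S|=A\sqrt k$, with $A\ge1$. On the tail, use Hölder's inequality with exponents $2,6,6,6$. We obtain
$$k\mathcal I\le CA\sqrt{\tau\omega}+C\sqrt\tau\,e^{-cA^2},\qquad\text{hence}\qquad\omega\le C\big(A^2\tau+e^{-cA^2}\big).$$
If $A^2$ is a large multiple of $\log(e+1/\alpha)$, the exponential is at most $\alpha$. If instead $A=\sqrt k/(1-\sigma)$, the tail is empty. The better of the two choices proves the lemma. ∎

### C. Uniqueness of the fixed point

*Proof of Theorem 3.* We use the Bhattacharyya coefficient $\mathcal B(\pi)=\int\sqrt{1-u^2}\,d\pi$ as a potential, an idea taken from [10]. It is multiplicative over conditionally independent observations. Thus $\mathcal B(\mathcal F\pi_s)=\beta(s)^d$, where $\beta(s)=\mathbb E(1-\hat\vartheta^2)^{1/2}$ is computed under $\pi_s$. By Jensen's inequality and $|\hat\vartheta|\le\sigma$,
$$\beta(s)^{d-1}\le Ce^{-x(\pi_s)/2}.$$

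The quantity $\beta(s)$ is the integral of a fixed symmetric function against $\pi_s^{\otimes k}$. Therefore
$$-\beta'(s)=k\int J\,d(\pi_0-\pi_1),\qquad J(u)=\mathbb E\Big[(1+\hat\vartheta_-u)\big(1-\hat\vartheta(u)^2\big)^{1/2}\Big].$$
Differentiating twice gives
$$J''(u)=-\mathbb E\frac{V_-^2}{(1+\hat\vartheta_-u)^3\,(1-\hat\vartheta(u)^2)^{3/2}}\ge-C\,\mathbb EV_-^2 .$$
So $C\,\mathbb E[V_-^2]\sqrt{1-u^2}-J(u)$ is concave, and its integral against $\pi_0-\pi_1$ is nonnegative. Integrating the derivative of $\beta^d$ over $s$, and using $dk\,\mathbb EV_-^2=\omega/\alpha$, we get
$$0\le\mathcal B(\pi_0)-\mathcal B(\pi_1)\le\Gamma\,\big[\mathcal B(\pi_0)-\mathcal B(\pi_1)\big],\qquad\Gamma=C\sup_s\frac{e^{-x(\pi_s)/2}\,\omega(\pi_s)}{\alpha}.\tag{16}$$

We now check that $\Gamma<1$. For $\gamma\ge2$ we have $1/m\le1+1/x_0\le2+2\sqrt{\alpha/\gamma}$. The first bound of Lemma 3 then gives $\Gamma\le C(1/\alpha+1/\gamma)$. This settles the case in which $\alpha$ and $\gamma$ both exceed a constant $\alpha_1$.

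Suppose $\alpha\le\alpha_1$. If $x_0\ge1$, the second bound gives $\Gamma\le CH\sup_{x\ge x_0}(1+x)e^{-x/2}$. Hence $\Gamma<1$ once
$$x_0\ge x_1:=(2+\delta/2)\log H+C_1,$$
for a suitable $C_1\ge1$. On $\alpha\le\alpha_1$, the product $x_1\sqrt\alpha$ is bounded by a constant $C_2$. By (7), it is enough that $\gamma-1-C_2\sqrt\gamma\ge x_1$. This follows from (14) when $C(\delta,\sigma)$ is large.

Thus $\mathcal B(\pi_0)=\mathcal B(\pi_1)$. Strict concavity of $\sqrt{1-u^2}$ forces $u_0=u_1$ almost surely. ∎

### D. Coexistence of fixed points at large degree

The coefficient $2$ in (14) cannot be lowered in a condition that guarantees $\pi_0=\pi_1$.

**Proposition 4.** *For an absolute $K$ and every sufficiently small rational $\alpha$, there are degrees with $k/d=\alpha$ and a crowd with $|\vartheta|\le1/2$ and $\mathbb E\vartheta>0$, such that $\gamma\ge2\log L-\log\log L-K$ and $\pi_0\ne\pi_1$.*

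*Proof.* Take the crowd $\theta$ with symmetric bulk from Section III D. At $\Delta=1$ it has a fixed point of slope greater than one. Choose $x'<x''$ on either side of this point, with $\Psi(x')<x'$ and $\Psi(x'')>x''$. Put $\vartheta=\theta/\sqrt d$, which preserves $\gamma$, and let $d\to\infty$.

Consider any sequence of laws $\pi$ with $m(\pi)\to m$. Given $\theta$, the sum $d^{-1/2}\sum_jU_j$ converges in law to $\mathcal N(\alpha m\theta,\alpha m)$, and $d^{-1}\sum_jU_j^2\to\alpha m$ in probability. Expanding the log-likelihoods of the three values of $\theta$ gives $x(\pi)\to T(\alpha m)$.

The worker messages are $O(d^{-1/2})$, so a second application of the central limit theorem gives $m(\mathcal F\pi)\to G(T(\alpha m))$. By compactness, this approximation is uniform in $\pi$.

For large $d$, the map $\mathcal F$ therefore preserves each of the disjoint closed sets $\{m\le G(x')\}$ and $\{m\ge G(x'')\}$. The two recursions start from $m=0$ and $m=1$, so their limits differ. ∎

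## V. Conclusion

The closeness of $\Delta_{\rm alg}$ and $\Delta_c$ observed in [5] reflects a general fact. At any realistic ratio of tasks to workers, no crowd extends the dense hard phase below $\Delta_c/5$. When workers vastly outnumber tasks, the worst ratio $\Delta_c/\Delta_{\rm alg}$ grows like $\sqrt{2\log\log(N/M)}$, and three types of workers suffice to attain this growth.

In the sparse regime we proved the corresponding condition for the optimality of BP, with two limitations. Theorem 3 excludes perfect workers, which [4] allows. Proposition 4 proves dependence on the initialization, but not that BP is sub-optimal at finite degree. Removing these limitations, and finding the constant term in Theorem 1(b), remain open.

## References

[1] A. P. Dawid and A. M. Skene, *Maximum likelihood estimation of observer error-rates using the EM algorithm*, J. R. Stat. Soc. C **28**, 20 (1979).

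[2] D. R. Karger, S. Oh and D. Shah, *Budget-optimal task allocation for reliable crowdsourcing systems*, arXiv:1110.3564.

[3] Q. Liu, J. Peng and A. Ihler, *Variational inference for crowdsourcing*, NIPS (2012).

[4] J. Ok, S. Oh, J. Shin and Y. Yi, *Optimal inference in crowdsourced classification via belief propagation*, arXiv:1602.03619.

[5] C. Schmidt and L. Zdeborová, *Dense limit of the Dawid-Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms*, arXiv:1803.04924.

[6] T. Lesieur, F. Krzakala and L. Zdeborová, *MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel*, arXiv:1507.03857.

[7] L. Miolane, *Fundamental limits of low-rank matrix estimation: the non-symmetric case*, arXiv:1702.00473.

[8] F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, *Typology of phase transitions in Bayesian inference problems*, arXiv:1806.11013.

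[9] E. Mossel, J. Neeman and A. Sly, *Belief propagation, robust reconstruction and optimal recovery of block models*, Ann. Appl. Probab. **26**, 2211 (2016).

[10] E. Abbe, E. Cornacchia, Y. Gu and Y. Polyanskiy, *Stochastic block model entropy and broadcasting on trees with survey*, arXiv:2101.12601.

[11] Q. Yu and Y. Polyanskiy, *Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations*, arXiv:2211.15242.

[12] D. Guo, Y. Wu, S. Shamai and S. Verdú, *Estimation in Gaussian noise: properties of the minimum mean-square error*, arXiv:1004.3332.

[13] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor and S. Shamai, *On communication through a Gaussian channel with an MMSE disturbance constraint*, arXiv:1603.07628.

[14] Y. Deshpande and A. Montanari, *Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time*, Found. Comput. Math. **15**, 1069 (2015).

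[15] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, *Broadcasting on trees and the Ising model*, Ann. Appl. Probab. **10**, 410 (2000).
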